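# Parallelising Neural Controlled Differential Equations: The Lie Brackets Count the Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural controlled differential equation (NCDE) is solved one step at a time, whereas a stacked state-space model needs only a few parallel scans. This paper determines how many scans are needed for an NCDE whose vector field is real analytic and Lipschitz. The Lie brackets of the vector field define an invariant $r$, which is either infinite or at most the hidden dimension $u$. If $r$ is finite, then $r$ scans of fixed width compute the hidden state exactly at every sequence length, and so do $2r$ linear CDE layers. A stack of $K<r$ continuous scans that computes the hidden state exactly from $n$ increments, each ranging over an open set, must have total width $W>n/(3uK)$. For almost all weights of a sufficiently wide Log-NCDE network with at least two channels, $r$ is infinite, and if the increments range over the unit ball, then even a small fixed worst-case error requires $KW=\Omega(n)$.

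## 1. Introduction

### 1.1 Parallel-in-Time Modelling

Walker et al. (2024) used the Lie brackets of an NCDE's vector field to build Log-NCDEs. These were more accurate on average than the stacked state-space models they were compared with, but slower to train. One limitation identified there is that the equation has to be solved sequentially.

A nonlinear equation may nevertheless be a stack of linear ones in disguise. This paper decides when that happens, finds the least number of scans, and quantifies the cost of using fewer.

### 1.2 Neural Controlled Differential Equations

The hidden state of an NCDE solves

$$
\mathrm dh_t=f(h_t)\,\mathrm dX_t=\sum_{i=1}^v f_i(h_t)\,\mathrm dX^i_t,\qquad h_t\in\mathbb R^u, \tag{1}
$$

where $X$ interpolates the data (Kidger et al., 2020). Throughout, the initial state $h_0$ is fixed, and **$f$ is real analytic and globally Lipschitz**.

For $a\in\mathbb R^v$, let $\Phi_a$ be the time-one flow of $\sum_i a^if_i$. If $X$ is piecewise linear with increments $a_1,\dots,a_n$, then the states at the observation times satisfy $h_j=\Phi_{a_j}(h_{j-1})$. The increments range over a set $A\subset\mathbb R^v$ with non-empty interior. This allows one channel to be irregularly sampled time.

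### 1.3 Stacked Scans

The prefix products of an associative operation can be found in $O(\log n)$ parallel rounds. This procedure is called a scan (Blelloch, 1990).

**Definition 1.1.** A *stack of $K$ scans* has states $z^k_j\in\mathbb R^{w_k}$, where $w_k\ge1$ and $1\le k\le K$. They start from fixed values $z_0^k$ and evolve by

$$
e^k_j=\varphi^k_j\big(a_j,z^{<k}_{j-1}\big),\qquad z^k_j=z^k_{j-1}\odot_k e^k_j. \tag{2}
$$

Here $z^{<k}=(z^1,\dots,z^{k-1})$, and the gates $\varphi_j^k$ and the operations $\odot_k:\mathbb R^{w_k}\times\mathbb R^{w_k}\to\mathbb R^{w_k}$ are continuous. For every input, each product of consecutive terms of $z^k_0,e^k_1,\dots,e^k_n$ must be independent of its bracketing. The output is an arbitrary function of $z_n=(z^1_n,\dots,z_n^K)$. The *width* is $W=\sum_kw_k$.

An affine recurrence on $\mathbb R^d$ is a scan over affine maps. It has $w_k=2d$ when diagonal and $w_k=d^2+d$ when dense. The gates include any continuous pointwise mixing and skip connections between layers, and a short convolution is one further scan. The gates may depend on the position, and the transitions may be singular.

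The continuous-time counterpart is a *stack of linear CDEs*,

$$
\mathrm dz^k_t=\sum_{i=1}^vA^k_i(z^{<k}_t)\,z^k_t\,\mathrm dX^i_t, \tag{3}
$$

with smooth matrix-valued $A_i^k$. On piecewise linear inputs, each layer is a scan over its transition matrices.

### 1.4 Cascade Decompositions

Krohn and Rhodes (1965) decomposed finite automata into cascades. For control systems with a finite-dimensional Lie algebra, Krener (1975, 1977) obtained local bilinear realisations and cascade decompositions. Fliess (1985) related local cascades of general systems to invariant foliations and ideals of transitive Lie algebras, whose structure theory is due to Guillemin (1968). The closest work on sequence models is Heo et al. (2026). They simulate a finite-dimensional solvable Lie algebra of derived length $k$ by $k$ abelian layers, and show that such stacks generate only solvable algebras.

Dense linear CDEs are universal on compact sets of paths when their width may grow (Cirone et al., 2024; Walker et al., 2025). Contracting nonlinear recurrences can be approximated by $O(\log n)$ linear layers (Gonzalez et al., 2025). Known obstructions include degree bounds for rational recurrences (Kung, 1976) and bounds for diagonal layers that rest on conjectures in circuit complexity (Merrill et al., 2024).

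### 1.5 Contributions

This paper introduces the *bracket height* $r$ of an NCDE. Theorem 3.3 shows that $r$ is exactly the number of fixed-width scans needed to compute the hidden state at all lengths, and that fewer scans force $KW=\Omega(n)$. The result is global, and it covers the infinite-dimensional Lie algebras that neural networks generate. Theorem 3.4 and Proposition 3.5 extend the linear lower bound to approximation, for almost every sufficiently wide network with $v\ge2$ and increments in the unit ball. The lower bounds allow dense layers and exact real arithmetic, and use no conjectures.

## 2. Mathematical Background

### 2.1 Systems

A *system* is an analytic manifold $Y$ with analytic vector fields $f_1,\dots,f_v$ whose constant linear combinations are complete. A *word* $g=(a_1,\dots,a_\ell)$ acts on every system by $\Phi_{a_\ell}\circ\dots\circ\Phi_{a_1}$. Its inverse is the word $(-a_\ell,\dots,-a_1)$.

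A system is *transitive* if it has one orbit. An analytic map between systems is *equivariant* if it commutes with all words. The power $Y^N$ is a system in which $N$ points receive the same input. The orbit of $h_0$ under (1) is denoted by $M$.

### 2.2 Lie Brackets and Orbits

Let $\mathfrak L$ be the free Lie algebra of Lie polynomials in $v$ letters. On every system, substituting $f_i$ for the $i$th letter turns $Z\in\mathfrak L$ into a vector field. This substitution is the map $\bar f$ of the Log-ODE method. For a subspace $\mathfrak a\subset\mathfrak L$, write

$$
\mathfrak a(y)=\{Z(y):Z\in\mathfrak a\},\qquad \mathfrak L_y=\{Z\in\mathfrak L:Z(y)=0\}.
$$

The same notation applies to tuples $p\in Y^N$.

**Theorem 2.1** (Nagano, 1966; Sussmann, 1973). *Each orbit of a system is a connected immersed analytic submanifold, and its tangent space at $y$ is $\mathfrak L(y)$.*

The following consequences are standard. A proof is included in Appendix A.

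**Lemma 2.2.** *Let $Y$ be a transitive system and $y_0\in Y$.*

*(a) If $\ell\ge\dim Y$, then $g\mapsto gy_0$ is a submersion on a dense open set of words of length $\ell$.*

*(b) Equivariant maps between transitive systems are fibre bundles. A distribution on $Y$ that is preserved by all words is analytic and has constant rank.*

*(c) Suppose that $Y$ is simply connected, $Y'\to Y$ is equivariant, and $y'$ lies over $y_0$ with $\mathfrak L_{y_0}\subset\mathfrak L_{y'}$. Then there is an equivariant section through $y'$.*

### 2.3 Invariant Foliations

An *invariant foliation* is an involutive subbundle $E\subset TM$ preserved by all words. The fields of $\mathfrak L$ then project to the local leaf spaces. Hence, a field of $\mathfrak L$ that is tangent to a leaf $\Lambda$ at one point is tangent along all of $\Lambda$. These fields form a subalgebra $\mathfrak t_\Lambda\subset\mathfrak L$ of finite codimension, and they span $T\Lambda$.

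## 3. Method

### 3.1 The Bracket Height

Suppose that the lower layers of a stack determine the hidden state only up to a leaf $\Lambda$. The next scan summarises a stretch of input by boundedly many numbers. It cannot resolve any direction in which the input moves arbitrarily many points of $\Lambda$ independently.

To identify these directions, define the *rank* of $\mathfrak a\subset\mathfrak L$ on $\Lambda$ as $\max_{y\in\Lambda}\dim\mathfrak a(y)$. Call $\mathfrak a$ *minimal on $\Lambda$* if it has finite codimension and has the least rank among all subspaces of finite codimension.

**Lemma 3.1.** *For each invariant foliation $E$, there is an invariant foliation $E'\subset E$ such that the following hold on every leaf $\Lambda$ of $E$.*

*(a) If $\mathfrak a$ is minimal on $\Lambda$, then $E'(y)=\mathfrak a(y)$ on a dense open subset of $\Lambda$.*

*(b) The space $\mathfrak i_\Lambda=\{Z:Z(y)\in E'(y)\text{ for all }y\in\Lambda\}$ is an ideal of $\mathfrak t_\Lambda$. It contains $\mathfrak L_p$ for some finite tuple $p$ of points of $\Lambda$.*

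*(c) For every non-empty open $U\subset\Lambda$ and every $N$, some $p\in U^N$ satisfies*

$$
\mathfrak i_\Lambda(p)=E'(p_1)\oplus\dots\oplus E'(p_N).
$$

*Proof.* See Appendix A. ∎

Property (a) determines $E'$ uniquely.

**Definition 3.2.** Let $E_0=TM$ and $E_{k+1}=E_k'$. The *bracket height* of (1) is $r=\inf\{k:E_k=0\}$.

The sequence is constant once two consecutive terms agree, so either $r\le u$ or $r=\infty$. The case $r\le1$ occurs exactly when the brackets span a finite-dimensional space of vector fields on $M$.

### 3.2 The Number of Scans

**Theorem 3.3.** *Let $f$ be analytic and Lipschitz, with bracket height $r$.*

*(a) If $r<\infty$, then one stack of $r$ scans, with smooth gates independent of position, outputs $h_n$ for every $n$ and every input. There are also a stack of $2r$ linear CDEs and a smooth map $\psi$ such that $h_t=\psi(z_t)$ for all $t$ and all continuous $X$ of bounded variation.*

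*(b) If a stack of $K$ scans, with $1\le K<r$, outputs $h_n$ for every input in $A^n$, then*

$$
KW>\frac{n}{3u}.
$$

*(c) If $r=\infty$ and $A$ is the closed unit ball, then there is $\varepsilon>0$ with the following property. For all $K$ and $W$, once $n$ is sufficiently large, every stack of $K$ scans and width $W$ has worst-case error at least $\varepsilon$ in predicting $h_n$.*

*Proof.* Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C. ∎

### 3.3 Neural Network Vector Fields

Call $f$ *jet-generating* if every finite Taylor expansion of a vector field at $h_0$ is attained by an element of $\mathfrak L$.

**Theorem 3.4.** *Let $f$ be analytic and jet-generating, with $f$, $Df$, and $D^2f$ bounded. Let $A$ be the closed unit ball. Then $r=\infty$, and there are $c,\rho>0$, depending only on $f$ and $h_0$, with the following property. For any stack with $KW\le cn$, there is a set of inputs in $A^n$ on which $z_n$ is constant and $h_n$ takes every value within distance $\rho$ of $h_0$.*

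In particular, such a stack predicts any linear functional $l(h_n)$ with worst-case error at least $\rho\|l\|$.

**Proposition 3.5.** *Let $v\ge2$, and let $f_\theta$ be a fully connected network with one or more SiLU hidden layers and a final $\tanh$. There is $n_0(u)$ such that, if all hidden layers have width at least $n_0(u)$, then $f_\theta$ satisfies the assumptions of Theorem 3.4 for Lebesgue-almost every $\theta$.*

*Proof.* Both results are proved in Appendix D. ∎

This is the type of network used by Walker et al. (2024).

### 3.4 Computational Cost

Every NCDE can be computed by cutting the input into at most $K$ blocks of length $\lceil n/K\rceil$. The first scan stores the current block, using diagonal gates to overwrite one slot at each step. For $k<K$, scan $k+1$ writes the hidden state at the end of block $k$ and then holds it. The output map processes the last block. This gives

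$$
W\le2v\lceil n/K\rceil+u(K-1).
$$

Hence, for $K\le\sqrt n$, the lower bounds of Theorems 3.3(b) and 3.4 are sharp up to factors independent of $n$ and $K$.

### 3.5 Limitations

The gates in Theorem 3.3(a) are smooth functions. Neither their cost nor the width grows with $n$, but no bound on either is given here. The lower bounds concern worst-case inputs and the causal scans of Definition 1.1, so they do not cover softmax attention. The approximation bounds use inputs that can move in both directions. When time is a channel and zero time increments are allowed, they can be applied to the remaining channels.

## 4. Examples

**Height one.** For $\mathrm dh=\mathrm dX^1+\sin(h)\,\mathrm dX^2$, the brackets span $\partial$, $\sin(h)\partial$, and $\cos(h)\partial$. Thus $r=1$.

**Infinite height.** Replace $\sin$ by $\tanh$. The brackets include $\tanh^{(m)}(h)\partial$ for every $m$, and these fields are linearly independent. Thus $r>1=u$, which forces $r=\infty$.

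**Every finite height.** On $\mathbb R^u$, take the fields $\partial_1,\dots,\partial_u$ and $\tanh(h^{j-1})\partial_j$ for $2\le j\le u$. We show by induction that $E_k=\operatorname{span}(\partial_{k+1},\dots,\partial_u)$.

The $j$th component of any bracket depends only on $h^1,\dots,h^{j-1}$. On a leaf of $E_k$, the first $k+1$ components are therefore constant, and they vanish for a subspace of finite codimension. For $j\ge k+2$, the brackets include

$$
\tanh^{(m)}(h^{k+1})\prod_{i=k+2}^{j-1}\tanh'(h^i)\;\partial_j,\qquad m\ge0.
$$

These are independent on the leaf, so every subspace of finite codimension contains a non-zero combination of them. This completes the induction, and $r=u$. The equation is a stack of $u$ prefix sums, but any $u-1$ scans need width $\Omega(n)$ to compute it exactly.

## 5. Discussion

The results transfer to Log-NCDEs. The map $\psi$ in Theorem 3.3(a) is equivariant on the orbit of the stack, so it intertwines all Lie brackets. Brackets of fields of the form (3) have the same form. Applying the Log-ODE method to the linear stack therefore reproduces the Log-NCDE exactly, at any truncation depth. Conversely, the log-signature of a straight segment is its increment. The lower bounds thus apply to a Log-NCDE with $n$ intervals when the stack reads one log-signature per interval.

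The obstruction in Lemma 3.1(c) is an infinitesimal, leafwise form of the universal interpolation property of Cuchiero et al. (2020). The ability to steer many states independently makes a controlled vector field expressive. Theorem 3.3 shows that it is also the only obstruction to exact computation by a fixed stack of scans.

## 6. Conclusion

For an analytic, Lipschitz NCDE, the bracket height is the least number of fixed-width scans that compute the hidden state. Below this number, the product of the number of scans and the width must grow at least linearly with the sequence length. For linear CDE layers, the least number lies between $r$ and $2r$, and its exact value remains open. Another open direction is a lower bound for randomly drawn inputs.

## References

Abelson, H. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

Blelloch, G. *Prefix sums and their applications*. Technical report, Carnegie Mellon University, 1990.

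Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

Cirone, N. M., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. Theoretical foundations of deep selective state-space models. arXiv:2402.19047, 2024.

Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2, 2020.

Fliess, M. Décompositions en cascade des systèmes automatiques et feuilletages invariants. *Bull. Soc. Math. France*, 113, 1985.

Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K., and Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

Goto, M. Faithful representations of Lie groups II. *Nagoya Math. J.*, 1, 1950.

Guillemin, V. A Jordan–Hölder decomposition for a certain class of infinite dimensional Lie algebras. *J. Differential Geom.*, 2, 1968.

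Heo, G., Ngotiaoco, T., Irie, K., Gershman, S., and Sabatini, B. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

Hochschild, G. *The Structure of Lie Groups*. Holden-Day, 1965.

Karasev, R. Covering dimension using toric varieties. *Topology Appl.*, 177, 2014.

Kidger, P., Morrill, J., Foster, J., and Lyons, T. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.

Krener, A. Bilinear and nonlinear realizations of input-output maps. *SIAM J. Control*, 13, 1975.

Krener, A. A decomposition theory for differentiable systems. *SIAM J. Control Optim.*, 15, 1977.

Krohn, K. and Rhodes, J. Algebraic theory of machines I. *Trans. Amer. Math. Soc.*, 116, 1965.

Kung, H. T. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*, 23, 1976.

Merrill, W., Petty, J., and Sabharwal, A. The illusion of state in state-space models. *ICML*, 2024.

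Nagano, T. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18, 1966.

Sharpe, R. *Differential Geometry: Cartan's Generalization of Klein's Erlangen Program*. Springer, 1997.

Sussmann, H. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180, 1973.

Walker, B., McLeod, A., Qin, T., Cheng, Y., Li, H., and Lyons, T. Log neural controlled differential equations: The Lie brackets make a difference. *ICML*, 2024.

Walker, B. et al. Structured linear CDEs: Maximally expressive and parallel-in-time sequence models. arXiv:2505.17761, 2025.

## A. Additional Mathematical Details

### A.1 Proof of Lemma 2.2

(a) Let $d_\ell$ be the largest rank of $g\mapsto gy_0$ on words of length $\ell$. Appending a zero increment shows that $d_{\ell+1}\ge d_\ell$. Suppose that equality holds. A small neighbourhood of a word of rank $d_\ell$ maps onto a submanifold $S$ of that dimension. Differentiating in one further increment at zero shows that each $f_i$ is tangent to $S$. All brackets are then tangent to $S$, so $d_\ell=\dim Y$. Thus the rank increases at each step until it is full. By analyticity, the maximal rank is attained on a dense open set.

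(b) Let $b_0$ be a point of a transitive system. Take a word at which the map in (a) is a submersion, perturb it, and append the inverse of the unperturbed word. This gives words $g_b$, analytic in $b$ near $b_0$, with $g_bb_0=b$. An equivariant map with fibre $F$ over $b_0$ is locally trivialised by $(b,y)\mapsto g_by$ for $y\in F$. An invariant distribution is locally $E(b)=Dg_b\,E(b_0)$.

(c) By Theorem 2.1 and (b), the orbit of $y'$ is a connected bundle over $Y$ with discrete fibres. It therefore maps diffeomorphically onto $Y$. ∎

### A.2 Proof of Lemma 3.1

Fix a leaf $\Lambda$, and let $d$ be the rank of a minimal subspace. Since $\Lambda$ is connected and the fields are analytic, every subspace attains its rank on a dense open subset of $\Lambda$. A subspace of finite codimension in a minimal subspace is again minimal. Hence, two minimal subspaces have the same values on a dense open set, namely the values of their intersection.

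Choose a minimal $\mathfrak a\subset\mathfrak t_\Lambda$, let $\Lambda^\circ=\{y\in\Lambda:\dim\mathfrak a(y)=d\}$, and set

$$
\mathfrak i=\{Z:Z(y)\in\mathfrak a(y)\text{ for all }y\in\Lambda^\circ\}.
$$

By continuity, $\mathfrak a\subset\mathfrak i\subset\mathfrak t_\Lambda$, and $\mathfrak i$ does not depend on $\mathfrak a$.

*The ideal property.* Let $T\in\mathfrak t_\Lambda$. The subspace $\mathfrak a_T=\{Z\in\mathfrak a:[T,Z]\in\mathfrak a\}$ has finite codimension, so it is minimal. Near each point of a dense open subset of $\Lambda$, any $Z\in\mathfrak i$ can be written as $\sum_jc_jZ_j$, with $Z_j\in\mathfrak a_T$ and analytic functions $c_j$. There,

$$
[T,Z]=\sum_j\big((Tc_j)Z_j+c_j[T,Z_j]\big)
$$

takes values in $\mathfrak a(y)$. By continuity, $[T,Z]\in\mathfrak i$.

*Constant rank.* Pull $Z\in\mathfrak i$ back by the local flow of $T\in\mathfrak t_\Lambda$ and evaluate at $y\in\Lambda$. The result is analytic in time. Its derivatives at zero are $((\operatorname{ad}T)^mZ)(y)\in\mathfrak i(y)$, so it stays in $\mathfrak i(y)$. Applying this in both time directions shows that $\dim\mathfrak i(y)$ is constant along the flow. These flows connect all points of $\Lambda$.

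Define $E'(y)=\mathfrak i(y)$. Along $\Lambda$ this is a subbundle of $T\Lambda$ of rank $d$, and it is involutive because $\mathfrak i$ is a Lie algebra. This gives (a) and $\mathfrak i=\mathfrak i_\Lambda$.

*Finitely many points.* The space $\mathfrak i$ is cut out by linear conditions, each involving the value of $Z$ at one point of $\Lambda$. As it has finite codimension, finitely many conditions suffice. Thus $\mathfrak L_p\subset\mathfrak i$ for some tuple $p$, which completes (b). In particular, $\mathfrak L_p$ is minimal.

*Invariance.* By Theorem 2.1, $\mathfrak L_p(y)$ consists of the vectors $\xi$ for which $(0,\dots,0,\xi)$ is tangent to the orbit of $(p,y)$. Hence,

$$
Dg\,\mathfrak L_p(y)=\mathfrak L_{gp}(gy)
$$

for every word $g$. The minimal rank on $g\Lambda$ is therefore at most $d$, and it equals $d$ by symmetry. So $\mathfrak L_{gp}$ is minimal on $g\Lambda$. It follows that $Dg\,E'(y)=E'(gy)$ on a dense subset of $\Lambda$, and then on all of $\Lambda$. By Lemma 2.2(b), $E'$ is an invariant foliation.

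*Independence.* Suppose that $p_1,\dots,p_{N-1}\in U$ satisfy (c). The fields of $\mathfrak i$ that vanish at these points form a minimal subspace, so they span $E'(p_N)$ at some $p_N\in U$. This proves (c) by induction. ∎

## B. Proof of Theorem 3.3(a)

The proof first replaces the NCDE by a tower of principal bundles. Each bundle is then computed by one scan, or by two linear CDEs. If $r=0$, the hidden state is constant, so assume $r\ge1$.

### B.1 A Tower of Principal Bundles

We use the Maurer–Cartan theorem (Sharpe, 1997, Chapter 3). Let $G$ be a Lie group, and let $\omega$ be a one-form with values in its Lie algebra, defined on a connected, simply connected manifold $F$. If $\mathrm d\omega(\xi,\eta)=-[\omega(\xi),\omega(\eta)]$, then $\omega$ is the pullback of the left Maurer–Cartan form by a map $F\to G$. This map, called a *primitive*, is unique up to left translation.

**Lemma B.1.** *If $r<\infty$, there are transitive systems and equivariant maps*

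$$
M\longleftarrow B_r\longrightarrow B_{r-1}\longrightarrow\dots\longrightarrow B_0=\{\mathrm{point}\}.
$$

*Each $B_{k+1}\to B_k$ is a principal bundle for a connected Lie group whose action commutes with all words.*

*Proof.* Let $\Lambda_k$ be the leaf of $E_k$ through $h_0$. Set

$$
\mathfrak s_0=\mathfrak L,\qquad\mathfrak s_{k+1}=\mathfrak s_k\cap\mathfrak i_{\Lambda_k}.
$$

Since $\mathfrak s_k\subset\mathfrak t_{\Lambda_k}$, Lemma 3.1(b) shows that $\mathfrak s_{k+1}$ is an ideal of $\mathfrak s_k$ of finite codimension. As $E_r=0$, all fields in $\mathfrak s_r$ vanish at $h_0$.

Let $p$ list $h_0$ followed by the tuples from Lemma 3.1(b) for $\Lambda_0,\dots,\Lambda_{r-1}$. Let $Y$ be the universal cover of the orbit of $p$, with $y_0$ over $p$. Then $Y$ is a transitive system with $\mathfrak L_{y_0}\subset\mathfrak s_r$. The first coordinate gives an equivariant map $Y\to M$.

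We construct transitive systems $B_k$ with trivial first and second homotopy groups, and equivariant maps $q_k:Y\to B_k$ with $\mathfrak L_{q_k(y_0)}=\mathfrak s_k$. A point serves as $B_0$. Suppose that $B_k$ is given. By Lemma 2.2(b) and the homotopy sequence, the fibres $F_b$ of $q_k$ are connected and simply connected. Let $V=\ker Dq_k$, so that $V_{y_0}=\mathfrak s_k(y_0)$.

*An invariant form.* Let $G$ be the connected, simply connected Lie group with Lie algebra $\mathfrak g=\mathfrak s_k/\mathfrak s_{k+1}$. Define

$$
\omega_0:V_{y_0}\to\mathfrak g,\qquad\omega_0(Z(y_0))=-Z\bmod\mathfrak s_{k+1}.
$$

This is well defined because $\mathfrak L_{y_0}\subset\mathfrak s_{k+1}$. It is onto, with kernel $\mathfrak s_{k+1}(y_0)$.

The bundle $\operatorname{Hom}(V,\mathfrak g)$ is a system over $Y$. A field $T\in\mathfrak L_{y_0}$ acts on $V_{y_0}$, up to sign, by $Z(y_0)\mapsto[T,Z](y_0)$. Since $[T,Z]\in\mathfrak s_{k+1}$, the lift of $T$ vanishes at $\omega_0$. Lemma 2.2(c) extends $\omega_0$ to an invariant section $\omega$.

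Fields $Z,Z'\in\mathfrak s_k$ are tangent to the fibre through $y_0$ and preserve $\omega$. On that fibre,

$$
\mathrm d\omega(Z,Z')=Z\omega(Z')-Z'\omega(Z)-\omega([Z,Z'])=\omega([Z,Z']).
$$

At $y_0$, the right side is $-[\omega(Z),\omega(Z')]$. By invariance, the Maurer–Cartan equation holds at every point of every fibre.

*The next bundle.* Let $B_{k+1}$ be the set of pairs $(b,\phi)$, where $b\in B_k$ and $\phi:F_b\to G$ is a primitive of $\omega$. A local section $s$ of $q_k$ gives a chart $(b,\phi)\mapsto(b,\phi(s(b)))$. Transitions between these charts are obtained by integrating $\omega$ along paths in $F_b$, so they depend analytically on $b$.

Thus $B_{k+1}\to B_k$ is a principal $G$-bundle under left translation of $\phi$. Its total space is connected. Its first two homotopy groups vanish, since $G$ is simply connected and $\pi_2(G)=0$ for every Lie group. Words act by $g(b,\phi)=(gb,\phi\circ g^{-1})$, and this action commutes with $G$.

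Define $q_{k+1}(y)=(q_k(y),\phi)$, where $\phi$ is the primitive sending $y$ to the identity. This map is equivariant. On a fibre with a chosen primitive $\phi_0$, it is $y\mapsto\phi_0(y)^{-1}\phi_0$. Hence, it is a submersion with kernel $\ker\omega$.

The image of $q_{k+1}$ is an open orbit. Its $G$-translates are open orbits that cover the connected space $B_{k+1}$, so there is only one orbit. The fields $f_i$ descend from $Y$, and $B_{k+1}$ is a transitive system. The description of $\ker\omega_0$ gives $\mathfrak L_{q_{k+1}(y_0)}=\mathfrak s_{k+1}$, completing the induction.

Finally, the derivative of $Y\to M$ annihilates $\ker Dq_r$ at $y_0$, and therefore everywhere. Since the fibres of $q_r$ are connected, $Y\to M$ factors through $B_r$. ∎

Each $B_k$ is started at $q_k(y_0)$. Below, we repeatedly use that a smooth vector-valued function on a closed submanifold extends smoothly to the ambient space.

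### B.2 One Scan for Each Bundle

Write $P=B_{k+1}$ and $B=B_k$, with structure group $G$ and trajectories $p_j$ and $b_j$. Suppose that $b_j$ is a smooth function of the first $k$ scan states.

The manifold $\mathcal G=(P\times P)/G$ has the partial multiplication

$$
[p,p']\odot[p',p'']=[p,p''].
$$

This is smooth and associative, and its domain is a closed submanifold of $\mathcal G\times\mathcal G$. By Whitney's theorem, embed $\mathcal G$ as a closed submanifold of some $\mathbb R^w$, and extend $\odot$ smoothly. Set

$$
z_0=[p_0,p_0],\qquad e_j=[p,\Phi_{a_j}p]\quad\text{for any }p\text{ over }b_{j-1}.
$$

Words commute with $G$, so $e_j$ is a well-defined smooth function of $(a_j,b_{j-1})$. It equals $[p_{j-1},p_j]$. Products of consecutive terms are therefore independent of bracketing, and $z_j=[p_0,p_j]$.

The map $p\mapsto[p_0,p]$ is a closed embedding, so $p_j$ is a smooth function of $z_j$. By induction, $r$ scans compute the trajectory in $B_r$, and hence in $M$.

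### B.3 Two Linear CDEs for Each Bundle

Call a system *realised* if it embeds smoothly as a closed submanifold of the state space of a stack (3), with its vector fields equal to the restrictions of those of the stack.

**Lemma B.2.** *Let $P\to B$ be an equivariant principal $H$-bundle, where $H$ is a closed subgroup of some $\mathrm{GL}_d(\mathbb R)$ and commutes with all words. If $B$ is realised, then $P$ is realised with one more layer.*

*Proof.* By appending the diagonal entry $\det^{-1}$, assume that $H\subset\mathrm{SL}_d(\mathbb R)$. Then $H$ is closed in $\mathbb R^{d\times d}$.

Embed the associated vector bundle $\mathcal V=(P\times\mathbb R^d)/H$ in a trivial bundle $B\times\mathbb R^m$. Words act linearly between the fibres of $\mathcal V$. Their generators therefore have the form $(f_i(b),A_i(b)\xi)$, with linear maps $A_i(b):\mathcal V_b\to\mathbb R^m$. Extend $A_i(b)$ by zero on $\mathcal V_b^\perp$, and extend $A_i$ smoothly from $B$ to the state space of the existing stack.

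Each point of $P$ over $b$ is a frame $\mathbb R^d\to\mathcal V_b$. This gives an embedding $P\to B\times\mathbb R^{m\times d}$, which is closed because $H$ is closed in $\mathbb R^{d\times d}$. The frame evolves by $\mathrm dz=\sum_iA_i(b)z\,\mathrm dX^i$, as required. ∎

Let $C$ be the centre of the structure group $G$ of $B_{k+1}\to B_k$, and factor this bundle as

$$
B_{k+1}\longrightarrow B_{k+1}/C\longrightarrow B_k.
$$

The two structure groups are $C$ and $G/C$. The centre of a connected Lie group is compactly generated (Hochschild, 1965). So $C$ is a product of a vector group, a torus, and a finitely generated abelian group, and is isomorphic to a closed matrix group. The adjoint representation of $G$ is faithful on $G/C$, and a connected Lie group with a faithful finite-dimensional representation has one with closed image (Goto, 1950).

Lemma B.2 thus applies twice for each $k$, and $B_r$ is realised with $2r$ layers. Extend $B_r\to M\subset\mathbb R^u$ to a smooth map $\psi$. For a continuous input of bounded variation, (3) has a global solution, obtained one layer at a time. It stays in the closed invariant submanifold $B_r$. Hence, $\psi(z_t)$ solves (1), and it equals $h_t$ by uniqueness. ∎

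## C. Proof of Theorem 3.3(b) and (c)

The proof freezes the layers one at a time. Similar strategies are used in communication lower bounds, including those for transformers (Chen et al., 2024), and Abelson (1980) treats real-valued messages by counting dimensions. Here the gates are only continuous, so a topological lemma replaces the count.

### C.1 A Fibre Lemma

The following is a variant of Lebesgue's covering theorem. Related statements appear in Karasev (2014).

**Lemma C.1.** *Let $Q$ be the closed unit ball of $\mathbb R^d$, with $d\ge1$, and let $\sigma:Q^{W+1}\to\mathbb R^W$ be continuous. For some $i$, some fibre of $\sigma$ projects onto the whole of the $i$th factor.*

*Proof.* Suppose not. Each projection of each fibre is compact, so it misses an interior point of $Q$. By compactness, the same holds for the preimage of a small neighbourhood of each value of $\sigma$.

Triangulate $\mathbb R^W$ finely, and take the open stars of the vertices of the barycentric subdivision. Group them by the dimension of the simplex whose barycentre is that vertex. This covers the image of $\sigma$ by finite families $\mathcal U_1,\dots,\mathcal U_{W+1}$, each consisting of disjoint open sets. If the triangulation is fine enough, then for $U\in\mathcal U_i$, the $i$th projection of $\sigma^{-1}(U)$ misses an interior point $x_U$.

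Let $R_U:Q\setminus\{x_U\}\to\partial Q$ be the radial retraction from $x_U$. Choose continuous functions $\lambda_U:\mathbb R^W\to[0,1]$, with compact support in $U$, such that $\max_U\lambda_U=1$ on the image of $\sigma$. Define

$$
H_i(q)=\big(1-\lambda_U(\sigma(q))\big)q_i+\lambda_U(\sigma(q))R_U(q_i)
$$

when $\sigma(q)\in U\in\mathcal U_i$, and $H_i(q)=q_i$ otherwise.

The map $H:Q^{W+1}\to Q^{W+1}$ is continuous. At least one component of $H(q)$ lies in $\partial Q$, and $H_i(q)=q_i$ whenever $q_i\in\partial Q$. Brouwer's theorem gives a point with $q=-H(q)$. Some $q_i$ then lies in $\partial Q$ and satisfies $q_i=-q_i$, a contradiction. ∎

### C.2 Freezing One Layer

Fix a stack, and put $N=W+1$. A set $S\subset M$ is *hidden from $k$ layers at time $t$* if there is one value $\zeta$ such that every point of $S$ equals $h_t$ for some admissible input with $z_t^{\le k}=\zeta$. If $g\in A^\ell$ and $t+\ell\le n$, then $gS$ is hidden from $k$ layers at time $t+\ell$.

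**Lemma C.2.** *Let $\{p_1,\dots,p_N\}$ be hidden from $k<K$ layers at time $t$, and let $t+\ell\le n$. Suppose that a continuous family of words $g:Q^N\to A^\ell$ satisfies*

$$
g(q)\,p_i=\chi_i(q_i),\qquad i=1,\dots,N,
$$

*for some maps $\chi_i:Q\to M$. Then one of the sets $\chi_i(Q)$ is hidden from $k+1$ layers at time $t+\ell$.*

*Proof.* Start the first $k$ layers at $\zeta$ and feed them $g(q)$. Define

$$
\sigma(q)=\big(z^{\le k}_{t+\ell},\ e^{k+1}_{t+1}\odot_{k+1}\dots\odot_{k+1}e^{k+1}_{t+\ell}\big).
$$

By (2), this is a continuous function of $q$ with at most $W$ coordinates. It does not depend on which earlier input produced $\zeta$.

Lemma C.1 gives an index $i$ and a fibre $F$ that projects onto the $i$th factor. Fix one earlier input that produces $\zeta$ and $p_i$, and continue it by $g(q)$ with $q\in F$. The state $z_t^{k+1}$ is fixed and $\sigma$ is constant, so associativity makes $z^{\le k+1}_{t+\ell}$ constant. Meanwhile, $h_{t+\ell}$ takes every value in $\chi_i(Q)$. ∎

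### C.3 Exact Computation

Let $K<r$ and $t_k=u+kuN$, and suppose that $n\ge t_K$. We show that, for each $k\le K$, a non-empty open subset $U_k$ of a leaf of $E_k$ is hidden from $k$ layers at time $t_k$. For $k=0$, this follows from Lemma 2.2(a), since $A$ has non-empty interior.

Given $U_k$ with $k<K$, choose $p\in U_k^N$ by Lemma 3.1(c), and let $O\subset M^N$ be its orbit. The tangent bundle of $O$ contains $E_{k+1}^{\oplus N}$ at $p$, and hence everywhere by invariance. Therefore, near each of its points, $O$ contains a product of open pieces of leaves of $E_{k+1}$. These leaves have positive dimension, because $k+1<r$.

Since $\dim O\le uN$, Lemma 2.2(a) gives an interior word of $A^{uN}$ at which $g\mapsto gp$ is a submersion to $O$. Restrict a local right inverse to a small product of closed balls in leaves of $E_{k+1}$. This is a family as in Lemma C.2, with each $\chi_i$ parametrising one of the balls. Let $U_{k+1}$ be the interior of the ball selected by that lemma. This completes the induction.

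The set $U_K$ contains two distinct points. Extend the corresponding inputs to length $n$ by a common word. The final stack states agree, but the hidden states differ because words act injectively. Exact computation therefore requires

$$
n<t_K=u\big(1+K(W+1)\big)\le3uKW.\qquad∎
$$

### C.4 Approximation at All Lengths

Let $r=\infty$, and let $E=E'\ne0$ be the eventual value of $E_k$. Let $\Lambda$ be its leaf through $h_0$, and choose a coordinate ball in $\Lambda$ about $h_0$. By Lemma 3.1(c), finitely many fields of $\mathfrak i_\Lambda$ form a basis of $E\oplus E$ at some pair of points in this ball.

Join $(h_0,h_0)$ to that pair by a coordinate segment $x(s)$. The determinant of the chosen fields along $x(s)$ is analytic and not identically zero, so it is non-zero on some interval $(0,\delta]$. On this interval, $x'(s)$ is a continuous combination of the fields, so the arc lies in one orbit of $M^2$. The two components of $x(\delta)$ are distinct, because the determinant vanishes on the diagonal. Let their distance be $2\varepsilon$.

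Any non-empty open subset of a leaf of $E$ can be moved by a word so that it contains $h_0$. It then contains both components of $x(s)$ for small $s>0$, and a further word takes these to $x(\delta)$. After subdivision, all increments of these words lie in the unit ball.

The set $U_K$ of Section C.3 contains such an open subset, since $E\subset E_K$. The stack enters the construction of $U_K$ only through the $K$ selected indices. So $U_K$ belongs to a list of at most $N^K$ sets fixed in advance, and the lengths of the separating words are bounded in terms of $K$ and $W$.

Pad with zero increments. For all sufficiently large $n$, this gives two inputs with the same $z_n$ and hidden states at distance $2\varepsilon$. One of them is predicted with error at least $\varepsilon$. ∎

## D. Proofs for Neural Network Vector Fields

Translate coordinates so that $h_0=0$.

### D.1 Proof of Theorem 3.4

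We show that Lemma C.2 can be applied with exponentially small balls, which can then be restored to a fixed size in $O(N)$ steps. All fixed words are subdivided into increments of norm at most one. Constants $C$ depend only on $f$ and $h_0$, and may change from line to line.

*A contraction.* Since all first-order jets are attained, the orbit of $(0,I)$ in the frame bundle $\mathbb R^u\times\mathrm{GL}_u$ is open. The derivatives at $0$ of words fixing $0$ therefore form an open subgroup of $\mathrm{GL}_u$. Choose a word $\gamma$ with $\gamma(0)=0$ and $D\gamma(0)=\frac12I$.

Choose a closed ball $B\subset M$ about $0$, of radius $\rho\le1$, on which $|\gamma(y)|\le\frac34|y|$. Let $L\ge1$ bound the global Lipschitz constants of $\gamma$ and $\gamma^{-1}$. Fix $m$ with $(3/4)^m\le1/(4L^2)$.

*Perturbations that barely move points near zero.* The jets at $0$ of the fields $g_*f_i$, as $g$ ranges over words, span all jets of order $m$. Indeed, iterated brackets are derivatives of families of such fields, and finite-dimensional subspaces are closed.

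Choose finite combinations $Z_1,\dots,Z_u$ of these fields, with coefficients in $[-1,1]$, such that the $m$-jet of $Z_j$ is a non-zero multiple of $x_1^m\partial_j$. Let $Z$ be the matrix with columns $Z_j$. For a constant $C_0$,

$$
\|Z(y)\|\le C_0\ \text{ on }\mathbb R^u,\qquad\|Z(y)\|\le C_0|y|^m\ \text{ on }B.
$$

Also, $Z(p)$ is invertible at some $p\in B$ on the $x_1$-axis. Concatenating the corresponding conjugated flows gives admissible words $\eta_\theta$ of fixed length, smooth in $\theta\in\mathbb R^u$ for $|\theta|\le1$. They satisfy $\eta_0=\mathrm{id}$ and $\partial_\theta\eta_\theta|_{\theta=0}=Z$.

*Independent control of $N$ points.* Fix an integer $s\ge1$ such that

$$
C_0\sum_{k\ne0}2^{-s|k|}\le\frac1{2\|Z(p)^{-1}\|}.
$$

Put $g=\gamma^s$ and $p_i=g^ip\in B$. For $\theta=(\theta_1,\dots,\theta_N)$, define

$$
w(\theta)=\eta_{\theta_N}g^{-1}\cdots\eta_{\theta_1}g^{-1},\qquad F_i(\theta)=g^{N-i}w(\theta)p_i,
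$$

where products denote composition. Then $F_i(0)=p$ and

$$
\frac{\partial F_i}{\partial\theta_j}(0)=T_{i-j},\qquad T_k=Dg^{-k}(g^kp)\,Z(g^kp).
$$

Let $\lambda=(2L)^s$. For $k>0$,

$$
\|\lambda^kT_k\|\le C_0\big(2L^2(3/4)^m\big)^{sk}\le C_02^{-sk},\qquad\|\lambda^{-k}T_{-k}\|\le C_02^{-sk}.
$$

Use the norm $\max_i|\theta_i|$. The block matrix $(\lambda^{i-j}T_{i-j})$ has diagonal blocks $Z(p)$. By the choice of $s$, its inverse has norm at most $2\|Z(p)^{-1}\|$. It is conjugate to $DF(0)$ by $\operatorname{diag}(\lambda^i)$, so $\|DF(0)^{-1}\|\le C^N$.

The map $(y,a)\mapsto\Phi_a(y)$ has bounded first and second derivatives for $|a|\le1$. Each $F_i$ is a composition of at most $CN$ such maps, so $\|D^2F\|\le C^N$ on the unit ball.

Let $R=C^N\ge1$ bound both quantities. If $\max_i|x_i-p|\le1/(4R^3)$, then

$$
\theta\mapsto\theta-DF(0)^{-1}\big(F(\theta)-x\big)
$$

is a $\frac12$-contraction of the ball of radius $1/(2R^2)$ into itself. Its fixed point $\theta(x)$ is continuous in $x$ and satisfies

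$$
w(\theta(x))\,p_i=g^{i-N}x_i. \tag{4}
$$

*Freezing and restoring.* Suppose that $B$ is hidden from $k$ layers. By (4) and Lemma C.2, for some $i$, the image under $g^{i-N}$ of the ball of radius $1/(4R^3)$ about $p$ is hidden from $k+1$ layers.

Append $g^{N-i}$ and then a fixed word taking $p$ to $0$. The hidden set now contains a ball of radius $C^{-N}$ about $0$. That ball contains $\gamma^\ell B$ for some $\ell\le CN$. After appending $\gamma^{-\ell}$, the whole of $B$ is hidden from $k+1$ layers. The stage has used at most $CN$ increments.

To begin the induction, use Lemma 2.2(a) to reach an open set in $u$ steps. Move it to contain $0$, and expand it by a fixed power of $\gamma^{-1}$ until it contains $B$.

Thus $B$ is hidden from all $K$ layers after at most $C(1+KN)\le3CKW$ steps. If $KW\le n/(3C)$, pad with zero increments to length $n$. This proves the lower bound. It rules out the stack of Theorem 3.3(a), so $r=\infty$. ∎

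### D.2 Proof of Proposition 3.5

SiLU and $\tanh$ are analytic with bounded first and second derivatives, and $\tanh$ is bounded. Only jet generation needs proof.

*Jets of order $3u$ suffice.* Suppose that all such jets are attained. The lowest-order homogeneous terms of the fields in $\mathfrak L$ span a graded Lie algebra, which contains every monomial field of degree at most $3u$. The identity

$$
[x_j^2\partial_j,x^\alpha\partial_k]=(\alpha_j-2\delta_{jk})\,x_jx^\alpha\partial_k
$$

raises any exponent, starting from $\alpha=(3,\dots,3)$. Brackets with $\partial_j$ lower exponents. Every homogeneous polynomial field is therefore a lowest-order term, and induction on the degree gives all jets.

*A polynomial example.* Take rationally independent $\mu_1,\dots,\mu_u$, and set

$$
P_1=\sum_j\mu_jx_j\partial_j,\qquad P_2=\sum_k\partial_k+\sum_k(x_1\cdots x_u)^{3u}\partial_k.
$$

The $2u$ summands of $P_2$ are eigenvectors of $\operatorname{ad}P_1$ with distinct eigenvalues. Each thus belongs to the Lie algebra generated by $P_1$ and $P_2$. Bracketing with the $\partial_j$ gives all monomial fields of degree at most $3u$.

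Choose finitely many iterated brackets of $P_1$ and $P_2$ whose $3u$-jets form a basis. For general $f$, let $\Delta(f)$ be the determinant of the jets of the same brackets of $f_1$ and $f_2$. This is a polynomial in the $s$-jet of $f$, for some $s=s(u)\ge1$. By multilinearity, it is non-zero at $(\epsilon P_1,\epsilon P_2,0,\dots,0)$ for every $\epsilon\ne0$.

*Realising the example's jet.* The $s$-jets of $x\mapsto\operatorname{SiLU}(w\cdot x+b)$ span all scalar $s$-jets. Indeed, differentiating in $w$ at $0$ gives $\operatorname{SiLU}^{(|\alpha|)}(b)\,x^\alpha$, and SiLU is not a polynomial. Hence, $n_0=\binom{u+s}{u}$ hidden units provide a basis of jets.

For small $\epsilon$, choose the output layer to match the jets of the entrywise $\operatorname{artanh}$ of $(\epsilon P_1,\epsilon P_2,0,\dots,0)$. If there are several hidden layers, let the first $u$ units of each earlier layer apply SiLU coordinatewise. These give local coordinates at $0$, in which the last hidden layer is chosen as above.

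Thus $\theta\mapsto\Delta(f_\theta)$ is analytic and not identically zero. Its zero set has Lebesgue measure zero, and $f_\theta$ is jet-generating outside that set. ∎
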